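# On Removing a Hard-to-Teach Concept

Claude

*Autonomous unpublished manuscript*

Goldman and Kearns proved that if a finite concept class $C$ has teaching dimension at least $|C|-k$, then deleting one suitable concept brings the teaching dimension down to at most $k$. We give a proof of a few lines that looks only at how a single instance splits the class. It also shows more: the only possible exception is the *majority vote* of the class, and every other concept can be taught with at most $k$ examples even when nothing is deleted.

## 1. INTRODUCTION

The teaching dimension counts the labeled examples needed, in the worst case, to single out a target from a concept class. One concept can make this number very large. In the class consisting of the empty set and $n$ singletons, the empty set needs $n$ examples, while each singleton needs one. Goldman and Kearns showed that every class of nearly maximal teaching dimension behaves in this way.

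THEOREM (Goldman and Kearns [2, Theorem 4]). *If $C$ is a finite nonempty concept class with $\mathrm{TD}(C)\ge |C|-k$, then $\mathrm{TD}(C-\{f\})\le k$ for some $f\in C$.*

Their paper contains several independent results. We take this one, the general structural theorem announced in its introduction, as the main theorem.

Our proof rests on one remark. An instance splits the class into two sides, and no concept needs more examples than its side has members. If the teaching dimension is large, every split must therefore be lopsided, and any concept that ever falls on the small side is easy to teach. Only the majority vote never does.

The proof uses no earlier result, no induction, and no analysis of an optimal teaching sequence. After giving it, we show that the bound is sharp and record two further bounds with short proofs.

## 2. THE TEACHING DIMENSION

Throughout, $C$ is a finite nonempty set of *concepts*, that is, functions from an instance space $X$ to $\{0,1\}$. We sometimes identify a concept with its set of positive instances. An example $(x,c(x))$ for a target $c\in C$ *rules out* each $h\in C$ with $h(x)\ne c(x)$. A *teaching sequence* for $c$ in $C$ is a list of such examples that together rule out all of $C-\{c\}$. We write $\mathrm{TD}(c,C)$ for the least length of such a list, and put

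$$\mathrm{TD}(C)=\max_{c\in C}\mathrm{TD}(c,C).$$

The empty class, which can arise after a deletion, is given dimension $0$.

The two *sides* of an instance $x$ are the sets $\{h\in C: h(x)=0\}$ and $\{h\in C:h(x)=1\}$. A *majority vote* of $C$ is a function $M:X\to\{0,1\}$ that gives each instance the label of its larger side, with ties broken arbitrarily. It need not belong to $C$.

Section 3 reviews the earlier arguments. Section 4 proves the main theorem and its sharpness. Section 5 gives the two further bounds, and Section 6 concludes.

## 3. RELATED WORK

The teaching model is due to Goldman and Kearns [2] and, independently, to Shinohara and Miyano [9]. The proof in [2] begins with a hardest concept and an optimal teaching sequence for it. It passes through that sequence and sorts the remaining concepts into two auxiliary sets. One holds a representative for each example, which exists by optimality, and the other holds the surplus. Counting the surplus then bounds the cost of teaching any other target. We keep the idea of their last step, which is to present one distinguishing instance and then one example for each surviving rival. The optimal sequence, the representatives, and the auxiliary sets turn out to be unnecessary.

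The shortest other route that we know is implicit in the work of Kushilevitz, Linial, Rabinovich, and Saks [5] on the average size of *witness sets*, their name for teaching sequences; see also Jukna [4, Chap. 12].¹ They take the $r$ hardest concepts and separate them by at most $r-1$ instances, using Bondy's theorem [1]. Each remaining concept then agrees on those instances with at most one of the $r$ targets, and is charged one further example. The $r$ targets thus need at most $|C|+r(r-2)$ examples in total. The case $r=2$ implies the theorem of Goldman and Kearns, and it too needs no deletion.

That specialization is already short, since Bondy's theorem is trivial for two concepts, and it builds teaching sequences of the same form as ours. Our saving over it is accordingly smaller than our saving over [2]. We do not select a hardest concept or charge concepts against a budget shared by several targets. We only compare the sizes of two sides. This also identifies the exceptional concept directly, whereas both earlier arguments define it through optimal teaching sequences.

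Majority votes are familiar from the halving algorithm (see Littlestone [6]), and Hegedüs [3] uses them to relate teaching to query learning. Passing repeatedly to a smaller side is the standard way to find *some* concept with a teaching sequence of length at most $\lg|C|$ (see, e.g., [8]). We have not seen the majority vote used for the present theorem.

¹ Our account of the argument in [4, 5] is from memory. The paper [5] also studies the distribution of witness sizes, and we have not compared those results with Section 5.1. No proof below depends on either source.

## 4. REMOVING ONE CONCEPT

### 4.1. *The Majority Vote*

We now prove the theorem of Goldman and Kearns in a stronger form.

THEOREM 1. *Suppose that $\mathrm{TD}(C)\ge|C|-k$, and let $M$ be a majority vote of $C$. Then $\mathrm{TD}(c,C)\le k$ for every $c\in C-\{M\}$. In particular, $\mathrm{TD}(C-\{f\})\le k$ for some $f\in C$.*

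*Proof.* Let $c\in C-\{M\}$, and choose $x$ with $c(x)\ne M(x)$. The sides of $x$ have sizes $s\le |C|-s$, with $c$ on the side of size $s$.

Any concept can be taught with at most as many examples as its side has members: the example at $x$ rules out the opposite side, and one example apiece rules out the other members of its own side. Hence $\mathrm{TD}(c,C)\le s$ and $\mathrm{TD}(C)\le|C|-s$, so

$$\mathrm{TD}(c,C)\;\le\; s\;\le\;|C|-\mathrm{TD}(C)\;\le\;k.$$

For the last assertion, take $f=M$ if $M\in C$, and any $f\in C$ otherwise. The teaching sequences of the other concepts remain valid when $f$ is deleted. ∎

The construction does not use the values of $k$ or $\mathrm{TD}(C)$, and all its choices are arbitrary. When $C$ is given as a $|C|\times|X|$ table, we can therefore find $f$ in time $O(|C|\,|X|)$. Within the same time we can find a teaching sequence of length at most $k$ for any given $c\ne f$. By contrast, computing an optimal teaching sequence is NP-hard [2, 9].

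The next corollary describes the hard concepts. Its first assertion is the case $r=2$ of the bound from [5].

COROLLARY 2. *Any two distinct concepts $f,g\in C$ satisfy $\mathrm{TD}(f,C)+\mathrm{TD}(g,C)\le|C|$. Any concept $c$ with $\mathrm{TD}(c,C)>|C|/2$ equals $M$.*

*Proof.* Taking $k=|C|-\mathrm{TD}(C)$ in Theorem 1 gives $\mathrm{TD}(c,C)+\mathrm{TD}(C)\le|C|$ for every $c\neq M$. Both assertions follow, since at least one of $f,g$ differs from $M$. ∎

### 4.2. *Sharpness*

Call two concepts *neighbors* if they differ on exactly one instance. A teaching sequence for $c$ must contain that instance for each neighbor of $c$ in $C$. Thus $\mathrm{TD}(c,C)$ is at least the number of these neighbors. We use this to show that the bound $k$ cannot be lowered, whichever concept is deleted.

LEMMA 3. *For all integers $k\ge1$ and $m\ge 2k+1$, there is a class $C$ with $|C|=m$ and $\mathrm{TD}(C)=m-k$ such that $\mathrm{TD}(C-\{f\})\ge k$ for every $f\in C$.*

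*Proof.* Put $a=m-k\ge k+1$, and let $C$ consist of the $m$ sets

$$\emptyset,\qquad \{x_i\}\quad(1\le i\le a),\qquad \{x_1,y_j\}\quad(1\le j\le k-1).$$

The sides of $x_1$ have sizes $k$ and $a$, so $\mathrm{TD}(C)\le a$ as in the proof of Theorem 1. Equality holds because $\emptyset$ has $a$ neighbors.

If $f\ne\emptyset$, then $\emptyset$ still has at least $a-1\ge k$ neighbors in $C-\{f\}$. If $f=\emptyset$, then a teaching sequence for $\{x_1\}$ in $C-\{f\}$ must contain all $k-1$ instances $y_j$. None of them rules out $\{x_2\}$, so one more example is needed. ∎

## 5. TWO FURTHER BOUNDS

### 5.1. *Several Targets*

Splitting the class repeatedly gives a bound for any number $r$ of targets. It is smaller by $\binom{r-1}{2}$ than the bound $|C|+r(r-2)$ described in Section 3.

THEOREM 4. *For every set $F\subseteq C$ of $r\ge1$ concepts,*

$$\sum_{c\in F}\mathrm{TD}(c,C)\le |C|-1+\binom r2 .$$

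*For every integer $m>\binom r2$, equality holds for some $C$ of size $m$ and some $F\subseteq C$ of size $r$.*

*Proof.* We use induction on $r$. For $r=1$, present one example for each rival.

For $r\ge2$, choose an instance on which two members of $F$ differ. Let its sides $C_0,C_1$ contain $r_0,r_1\ge1$ members of $F$, respectively. Each $c\in C_b$ satisfies $\mathrm{TD}(c,C)\le1+\mathrm{TD}(c,C_b)$. By induction the sum is at most

$$r+|C|-2+\binom{r_0}2+\binom{r_1}2=|C|-1+\binom r2-(r_0-1)(r_1-1),$$

which proves the inequality.

For equality, take disjoint sets $Y,Z$ with $|Y|=r-1$ and $|Z|=m-1-\binom r2$. Let $C$ consist of the subsets of $Y$ of size at most two and the singletons of $Z$, so that $|C|=m$. Let $F$ consist of the $r$ subsets of $Y$ of size at most one. Each member of $F$ has $r-1$ neighbors contained in $Y$, and $\emptyset$ has $|Z|$ more. The sum is therefore at least $r(r-1)+|Z|=m-1+\binom r2$. ∎

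### 5.2. *Classes Closed under XOR*

Goldman and Kearns also prove that $\mathrm{TD}(C)\le\lfloor\lg(|C|-1)\rfloor+1$ when $|C|\ge2$ and $C$ is closed under pointwise exclusive-or [2, Theorem 19]. This is a form of the standard fact that a linear code has an information set (see [7]). We include the short proof for completeness and claim no novelty for it.

OBSERVATION 5. *If $C$ is closed under exclusive-or, then $\mathrm{TD}(c,C)=\lg|C|$ for every $c\in C$.*

*Proof.* The class is a vector space over $\mathbf F_2$, of dimension $d=\lg|C|$. The matrix $(c(x))_{c\in C,\,x\in X}$ therefore has rank $d$, so some $d$ columns span all the others. The labels on these $d$ instances determine every label. Conversely, fewer than $d$ examples for $c$ form a consistent system of fewer than $d$ linear equations on $C$, and such a system has more than one solution. ∎

For $d\ge 1$ we have $\lfloor\lg(2^d-1)\rfloor+1=d$, so their bound always holds with equality.

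## 6. CONCLUSIONS AND OPEN PROBLEMS

The theorem of Goldman and Kearns follows from comparing the two sides of one instance. The larger side bounds the teaching dimension of the whole class, and the smaller side bounds the cost of teaching its own members. Table I collects the bounds proved here.

**TABLE I. Summary of Bounds**

| Targets | Number of examples | Sharpness |
|---|---|---|
| Any concept other than the majority vote | at most $\lvert C\rvert-\mathrm{TD}(C)$ | Lemma 3 |
| Any $r$ concepts, in total | at most $\lvert C\rvert-1+\binom r2$ | attained for each class size above $\binom r2$ |
| Any concept of an XOR-closed class | $\lg\lvert C\rvert$ | always exact |

We leave open the exact maximum in Theorem 4 when $|C|\le\binom r2$. For $r=|C|$, this asks for the largest possible average teaching dimension of a class of given size, which is known to be of order $\sqrt{|C|}$ [5].
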